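# The Sphere Saves Half a Parameter: Precise Worst-Case Regret for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online logistic regression with binary labels, unrestricted weights, and $T$ feature vectors in $\mathbb R^d$ that are known in advance. For the worst features in the unit ball, the minimax regret grows as $d\log T$. We ask whether it helps to normalize the features, and find that this saves exactly half a parameter. For every fixed $d\ge2$ and every norm, the minimax regret for the worst features on the unit sphere is

$$\Big(d-\frac12\Big)\log T+\log\frac{\pi}{\sqrt8\,\Gamma(d+1/2)}+o(1).$$

The same formula holds for a model with an intercept and $d-1$ arbitrary covariates. If the feature lengths may range over $[\rho,1]$, the factor $\pi$ is replaced by the supremum of a one-dimensional Fisher information integral. The proof combines random hyperplane arrangements, Laplace's method, and an extremal bound on the number of mutually ill-conditioned bases among vectors of comparable length.

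## 1. Introduction

Online logistic regression is a game of $T$ rounds. In round $t$ the learner holds a feature vector $x_t\in\mathbb R^d$ and assigns probabilities to the two values of a label $y_t$. It pays the logarithmic loss once the label is disclosed. Its *regret* is the amount by which its total loss exceeds that of the best weight vector in hindsight. When the features are known in advance, the regret of the best learner against the worst labels is the *minimax regret* $r_T^*(x^T)$.

Jacquet et al. (2022) studied how this quantity depends on the features. They expressed it as $\frac d2\log T$ plus a feature-dependent term. They then compared uniformly distributed features on a sphere and in a ball, and reported a constant difference. Their comparison suggests a worst-case question that does not seem to have been raised:

> *Are the worst features on the sphere as hard as the worst features in the ball?*

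The question concerns two routine modelling choices. Scaling each feature vector to unit length puts the features on a sphere. So does including an intercept, since after the covariates are shrunk, the vectors $(1,z_t)$ lie on the unit sphere of $\ell_\infty$.

With unrestricted weights, confining the features to a ball is no restriction, and the worst-case regret grows as $d\log T$. On the sphere, the bounds known to us leave the coefficient of $\log T$ anywhere between $d-1$ and $d$. We show that it is $d-\frac12$, and we determine the constant term.

**Table 1: Minimax regret for the worst features, with $d\ge2$ fixed**

| Features | Previous results | This paper |
|---|---|---|
| Unit sphere, or intercept model | At least $(d-1)\log T-O(1)$ [from Cover (1965)]; at most $d\log T+O(1)$ [Chardon et al. (2026)] | $(d-\frac12)\log T+\log\frac{\pi}{\sqrt8\,\Gamma(d+1/2)}+o(1)$ |
| Lengths in $[\rho,1]$ | The same bounds | $(d-\frac12)\log T+\log\frac{J_\rho}{\sqrt8\,\Gamma(d+1/2)}+o(1)$ |
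| Unit ball | At most $\log\sum_{k\le d}\binom Tk$, sharp to leading order [Chardon et al. (2026)] | Equality for all $T\ge d$ |

**Our Contributions and Methods.** Theorem 1 gives the worst-case regret over a spherical shell up to $o(1)$. Corollary 3 specializes it to spheres and intercepts.

The lower bound comes from a design in which $d-1$ parameters each select a change point, at a cost of $\log T$. The last parameter fits the bias of a coin, at a cost of $\frac12\log T$.

The main work is to show that no design is harder, even in the constant. A $d$-dimensional Gaussian approximation is unavailable, because the likelihood of the extremal design is Gaussian in only one direction. We apply Laplace's method along a single line, and charge each label sequence to a vertex of a random hyperplane arrangement. The average charge is then bounded by a rank argument (Lemma 2).

**Related Work.** The minimax regret is the logarithm of the sum introduced by Shtarkov (1987). Rissanen (1996) gave its expansion for regular bounded families. Logistic regression with bounded weights was analyzed by Kakade and Ng (2005), Foster et al. (2018) and Shamir (2020). Categorical features were treated by Jacquet et al. (2021).

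Unrestricted weights behave differently. By Cover (1965), features in general position admit $\Theta(T^{d-1})$ separable label sequences, and each contributes $1$ to the Shtarkov sum. The $\frac d2\log T$ expansions for the sphere and the ball in Jacquet et al. (2022) therefore cannot hold for unrestricted weights when $d\ge3$, and we do not use them. Drmota et al. (2025, 2026b) analyze random features with a growing bound on the weights. Drmota et al. (2026a) obtain $(d\pm1)\log T+O(\log\log T)$ for large weights. Qian et al. (2024) prove an $O(d\log T)$ bound for every design.

The closest work is Chardon et al. (2026). They bound the Shtarkov sum by $\sum_{k\le d}\binom Tk$ using hyperplane arrangements, and they use Vandermonde designs for lower bounds on likelihood ratios. We build on both ideas. Dowty (2014) observed that geometrically spaced features are extremal for the Fisher volume when $d=1$.

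We also use the zone theorem of Edelsbrunner et al. (1993) and the sampling method of Clarkson and Shor (1989). The linear relations among indicators of simplices behind Lemma 2 are classical; see Gravin et al. (2018). Bounds of a similar form for tropical linear spaces appear in Speyer (2009).

## 2. Problem Formulation and Notation

Logarithms are natural. We write

$$p(a)=\frac1{1+e^{-a}},\qquad q(a)=p(-a),\qquad f(a)=p(a)q(a)=p'(a).$$

The function $f$ is even, $f(a)\le e^{-|a|}$, and $f(a)\le q(|a|)\le2f(a)$. Shifting the argument by $b$ changes $f$ and $q$ by a factor of at most $e^{|b|}$.

For a design $x^T=(x_1,\dots,x_T)$, labels $y\in\{-1,1\}^T$ and weights $w\in\mathbb R^d$, let

$$P(y|w)=\prod_{t=1}^Tp(y_t\langle x_t,w\rangle),\qquad \hat P(y)=\sup_{w\in\mathbb R^d}P(y|w).$$

A learner is a probability distribution $Q$ on label sequences. By Shtarkov (1987),

$$r_T^*(x^T):=\inf_Q\max_y\log\frac{\hat P(y)}{Q(y)}=\log S_T(x^T),\qquad S_T(x^T):=\sum_y\hat P(y).$$

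The sum $S_T$ is unchanged when an invertible linear map is applied to all features. It is also lower semicontinuous in $x^T$, being a finite sum of suprema of continuous functions.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. We write $\|\cdot\|_*$ for its dual and $|\cdot|$ for the Euclidean norm. For $0\le\rho\le1$ put

$$\mathcal X_\rho=\{x:\rho\le\|x\|\le1\},\qquad r_T^*(\mathcal X_\rho)=\sup_{x_1,\dots,x_T\in\mathcal X_\rho}r_T^*(x^T).$$

Thus $\mathcal X_1$ is the sphere and $\mathcal X_0$ is the ball.

## 3. Main Results

### 3.1. Minimax Regret for a Shell

For a probability measure $\nu$ on $[\rho,1]$, with $\rho>0$, define

$$J(\nu)=\int_{\mathbb R}\Big(\int\ell^2f(\ell a)\,\nu(d\ell)\Big)^{1/2}da,\qquad J_\rho=\sup_\nu J(\nu).$$

This is the Fisher information integral of Jacquet et al. (2022) in dimension *one*. It turns out to govern the worst case in every dimension.

**Theorem 1** *For every fixed $d\ge2$, every $\rho\in(0,1]$ and every norm on $\mathbb R^d$, as $T\to\infty$,*

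$$r_T^*(\mathcal X_\rho)=\Big(d-\frac12\Big)\log T+\log\frac{J_\rho}{\sqrt8\,\Gamma(d+1/2)}+o(1).$$

The geometric reason for the saving is the next lemma, proved in Appendix A. It says that $n$ vectors of comparable length form $\binom nd$ bases, of which at most $\binom{n-1}{d-1}$ are essentially different.

**Lemma 2** *For $m=1,2,\dots$ let $x_1^{(m)},\dots,x_n^{(m)}\in\mathbb R^d$ be vectors, any $d$ of which are linearly independent. Suppose that each $x_i^{(m)}$ has a nonzero limit as $m\to\infty$. Let $B_1,\dots,B_N$ be $d$-subsets of $\{1,\dots,n\}$ such that, for any two of them, the change-of-basis matrix $M^{(m)}$ satisfies $|M^{(m)}|+|(M^{(m)})^{-1}|\to\infty$. Then*

$$N\le\binom{n-1}{d-1}.$$

### 3.2. Spherical Features and Intercepts

For the sphere, $J_1=\int\sqrt{f(a)}\,da=\pi$, so the constant is explicit.

**Corollary 3** *For fixed $d\ge2$, the supremum of $r_T^*(x^T)$ equals*

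$$\Big(d-\frac12\Big)\log T+\log\frac{\pi}{\sqrt8\,\Gamma(d+1/2)}+o(1)$$

*over each of the following classes of designs:*

1. *features on the unit sphere of any given norm;*
2. *features $(1,z_t)$ with arbitrary $z_t\in\mathbb R^{d-1}$;*
3. *polynomial features $(1,z_t,\dots,z_t^{d-1})$ with arbitrary $z_t\in\mathbb R$.*

For example, the model with one intercept and one slope has worst-case regret $\frac32\log T+\log\frac{\sqrt{2\pi}}3+o(1)$.

### 3.3. From the Sphere to the Ball

As the shell fills the ball, the constant in Theorem 1 diverges, but only like $\frac12\log\log(1/\rho)$. For the ball itself, our construction shows that the bound of Chardon et al. (2026) is exact.

**Proposition 4** *(i) As $\rho\to0$, we have $J_\rho\sim2\sqrt{\log2\cdot\log(1/\rho)}$.*

*(ii) For all $T\ge d\ge2$, we have $r_T^*(\mathcal X_0)=\log\sum_{k=0}^d\binom Tk$.*

Our proof of Theorem 1 uses compactness and gives no rate for the $o(1)$ term. It does not cover $d$ or $\rho$ varying with $T$.

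## 4. Analysis

### 4.1. Proof of Theorem 1: The Lower Bound

Fix lengths $\ell_1,\dots,\ell_T>0$. Let $S_m(\ell^m)$ be the Shtarkov sum of the one-dimensional design $\ell_1,\dots,\ell_m$. We first show that

$$\sup_{x^T:\ \|x_t\|=\ell_t}S_T(x^T)\ \ge\ 2\sum_{j=0}^{d-2}\binom{T-1}j+\sum_{m=1}^{T-1}\binom{T-m-1}{d-2}S_m(\ell^m).\tag{1}$$

Consider the features $\ell_t(1,z_t,\dots,z_t^{d-1})$ with $z_t=b^t$, and let $b\to\infty$. Their logits are $\ell_t\varphi(z_t)$, where $\varphi$ is any polynomial of degree at most $d-1$.

Call $k$ a *change* of $y$ if $y_k\ne y_{k+1}$. Let $m$ be the $(d-1)$-st largest change, or $m=0$ if there are fewer than $d-1$ changes. For $a\in\mathbb R$ take

$$\varphi(z)=a+y_{m+1}\,b^{-m-1/2}z\prod_{\text{changes }k>m}\big(1-b^{-k-1/2}z\big).$$

Its degree is at most $d-1$. As $b\to\infty$, we have $\varphi(z_t)\to a$ for $t\le m$, and $y_t\varphi(z_t)\to+\infty$ for $t>m$. Hence

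$$\liminf_{b\to\infty}\hat P(y)\ge\sup_a\prod_{t\le m}p(y_t\ell_ta).$$

For $m\ge1$, each prefix $(y_1,\dots,y_m)$ has $\binom{T-m-1}{d-2}$ completions with this value of $m$. The sequences with $m=0$ are counted by the first sum in (1). Summing over $y$ gives the right side of (1).

To give the features the required lengths, choose a basis $v_0,\dots,v_{d-1}$ with $\|v_0\|=1$. Let $x_t$ be the vector $v_0+\varepsilon\sum_{j\ge1}z_t^jv_j$, rescaled to length $\ell_t$. An invertible linear map sends these features to $(1+O(\varepsilon))\ell_t(1,z_t,\dots,z_t^{d-1})$. Let $\varepsilon\to0$, using lower semicontinuity, and then let $b\to\infty$. This proves (1).

Now choose $\ell_1,\ell_2,\ldots\in[\rho,1]$ whose empirical law converges to $\nu$. Each one-dimensional likelihood is unimodal, so its total variation is at most twice its supremum. Therefore

$$S_m(\ell^m)\ge\frac12\int\sum_y|\partial_aP(y|a)|\,da=\frac12\int\mathbf E\Big|\sum_{t\le m}\ell_t\big(Z_t-p(\ell_ta)\big)\Big|\,da,$$

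where the $Z_t$ are independent Bernoulli variables with means $p(\ell_ta)$. The central limit theorem and Fatou's lemma give $S_m(\ell^m)\ge(1-o(1))J(\nu)\sqrt{m/2\pi}$. The right side of (1) is thus at least

$$(1-o(1))\frac{J(\nu)\,T^{d-1/2}}{\sqrt{2\pi}\,(d-2)!}\int_0^1\sqrt z\,(1-z)^{d-2}dz=(1-o(1))\frac{J(\nu)\,T^{d-1/2}}{\sqrt8\,\Gamma(d+1/2)}.$$

Taking the supremum over $\nu$ proves the lower bound.

### 4.2. Proof of Theorem 1: From Label Sequences to Vertices

By lower semicontinuity we may assume that any $d$ of the features are linearly independent. The constants $c,C>0$ depend only on $d$, $\rho$ and the norm. All estimates are uniform in the features, and $T$ is large.

**The arrangement.** Let $\xi_1,\dots,\xi_T$ be independent with distribution function $p$. The hyperplanes $H_t=\{w:\langle x_t,w\rangle=\xi_t\}$ cut out the cells

$$K_y=\{w:\ y_t(\langle x_t,w\rangle-\xi_t)>0\text{ for all }t\},$$

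which satisfy

$$\Pr(w\in K_y)=P(y|w).\tag{2}$$

There are $O(T^d)$ nonempty cells. Almost surely, each $d$-set $B$ of indices determines a vertex $w_B$ that lies on no other hyperplane.

Let $\mathcal Y$ be the set of $y$ for which the cone $\{w:y_t\langle x_t,w\rangle\ge0\text{ for all }t\}$ is $\{0\}$. For any other $y$, this cone has an extreme ray. That ray is orthogonal to exactly $d-1$ features and determines the remaining labels. So at most $2^d\binom T{d-1}$ sequences lie outside $\mathcal Y$, and they contribute $O(T^{d-1})$ to $S_T$. For $y\in\mathcal Y$, the likelihood has a maximizer $\hat w_y$, and $K_y$ is empty or bounded.

For a point $w$, write $\eta_t=\langle x_t,w\rangle$ and $\zeta_t=(x_t,\eta_t)\in\mathbb R^{d+1}$. Define

$$V(w)=\sum_tf(\eta_t)\|x_t\|^2,\qquad A(w)=\max_{\|u\|_*\le1}\sum_tf(\eta_t)|\langle x_t,u\rangle|,\qquad G(w)=\frac1T\sum_tf(\eta_t)\,\zeta_t\otimes\zeta_t.$$

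Let $\Lambda(w)$ be the second largest eigenvalue of $G(w)$. Testing multiples of the coordinate functionals shows that $A\ge cV$. We also need

$$D(w,w')=\sum_t\big|p(\langle x_t,w\rangle)-p(\langle x_t,w'\rangle)\big|,\qquad \lambda_y(w,u)=\sum_t\big(y_t\langle x_t,u\rangle\big)_+\,q(y_t\eta_t).$$

The functions $V$ and $A$ are $1$-Lipschitz in the metric $D$, and so is $\lambda_y(\cdot,u)$ when $\|u\|_*\le1$. Moreover, $D(w,w')=o(T)$ implies $\Lambda(w)-\Lambda(w')=o(1)$, because $a^kf(a)$ is a uniformly continuous function of $p(a)$ for $k=0,1,2$.

The next two lemmas are proved in Appendix B.

**Lemma 5** *There are a number $D_0=O(\log T)$ and an event $\mathcal G$, with $\Pr(\mathcal G^c)=O(T^{-d})$, on which the following holds. For every bounded cell $K_y$, all $w,w'$ in its closure, and all $\|u\|_*\le1$,*

$$D(w,w')\le D_0,\tag{3}$$

$$\lambda_y(w,u)\ge\sum_tf(\langle x_t,w\rangle)|\langle x_t,u\rangle|-2T^{2/3}.\tag{4}$$

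**Lemma 6** *For $k\ge1$, we have $\mathbf E\,\#\{B:V(w_B)\le k\}\le CkT^{d-1}$.*

**Laplace's method along a line.** Let $y\in\mathcal Y$, and let $u_y$ attain the maximum defining $A(\hat w_y)$. Given $h\ge0$, consider the segment

$$\Sigma_y=\{\hat w_y+\theta u_y:|\theta|\le h\}.$$

Let $\Pi_y$ be the probability that the closure of $K_y$ meets $\Sigma_y$. We claim that

$$\Pi_y\ge\hat P(y)\,e^{-h}\lambda_y(\hat w_y,u_y)\int_{-h}^h\exp\Big(-\frac12e^hV(\hat w_y)\theta^2\Big)d\theta.\tag{5}$$

Put $w_\theta=\hat w_y+\theta u_y$ and $\beta_t=\langle x_t,u_y\rangle$. The set $\{\theta:w_\theta\in K_y\}$ is an interval. It has left endpoint $\theta$ if one constraint with $y_t\beta_t>0$ is tight at $w_\theta$ and all the others hold strictly. The left endpoint therefore has sub-probability density

$$\sum_{t:\,y_t\beta_t>0}|\beta_t|\,f(\langle x_t,w_\theta\rangle)\prod_{t'\ne t}p(y_{t'}\langle x_{t'},w_\theta\rangle)=\lambda_y(w_\theta,u_y)\,P(y|w_\theta).$$

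Since $|\beta_t|\le\|x_t\|\le1$, we have $\lambda_y(w_\theta,u_y)\ge e^{-h}\lambda_y(\hat w_y,u_y)$ on $[-h,h]$. The function $-\log P(y|w_\theta)$ has derivative zero at $\theta=0$, and its second derivative on $[-h,h]$ is at most $e^hV(\hat w_y)$. Integration gives (5).

**Charging.** Fix a linear functional that is nonconstant on every edge of the arrangement. Each bounded cell has a unique lowest vertex for this functional, and no vertex is the lowest point of two cells.

Suppose that weights $\omega_y\in[0,L]$ and a function $\Omega\ge0$ satisfy $\omega_y\le\Omega(w)$ whenever $w$ is within $D$-distance $D_0$ of $\Sigma_y$. On $\mathcal G$, charge each cell to its lowest vertex and apply (3). On $\mathcal G^c$, use the bound $O(T^d)$ on the number of cells. This gives

$$\sum_{y\in\mathcal Y}\omega_y\Pi_y\le\mathbf E\sum_B\Omega(w_B)+O(L).\tag{6}$$

We now fix $\delta,\varepsilon\in(0,1)$ and divide $\mathcal Y$ into three parts.

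**Part 1: $V(\hat w_y)\le\delta T$.** The likelihood equation gives $\sum_ty_t\beta_tq(y_t\eta_t)=0$ at $\hat w_y$. Hence

$$\lambda_y(\hat w_y,u_y)=\frac12\sum_t|\beta_t|\,q(y_t\eta_t)\ge\frac12A(\hat w_y)\ge cV(\hat w_y).$$

Suppose $k<V(\hat w_y)\le2k$ with $k\ge1$, and take $h=V(\hat w_y)^{-1/2}$. Then (5) gives $\Pi_y\ge c\sqrt k\,\hat P(y)$, and $V\le2ek$ on $\Sigma_y$. Apply (6) with $\Omega=\mathbf 1\{V\le2ek+D_0\}$, and then Lemma 6. These sequences contribute at most

$$Ck^{-1/2}(k+\log T)\,T^{d-1}.$$

If $V(\hat w_y)\le1$, take $h=0$. Then $\Pi_y\ge\hat P(y)$ by (2), and the same argument bounds the contribution by $CT^{d-1}\log T$. Summing over dyadic $k<\delta T$, Part 1 contributes at most

$$C\sqrt\delta\,T^{d-1/2}+CT^{d-1}\log T.\tag{7}$$

**Part 2: $V(\hat w_y)>\delta T$ and $\Lambda(\hat w_y)\ge\varepsilon$.** Here the likelihood is spread over two directions. For $g=(g',g_0)\in\mathbb R^d\times\mathbb R$, put $w(g)=(1+g_0)\hat w_y+g'$. Its logits are $\eta_t+\langle\zeta_t,g\rangle$, with $\eta_t$ and $\zeta_t$ taken at $\hat w_y$.

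If $|g|\le T^{-1/2}$, then $|\langle\zeta_t,g\rangle|\le C|g|(1+|\eta_t|)\le\frac12(1+|\eta_t|)$. Taylor's formula at the maximizer gives

$$\log\frac{\hat P(y)}{P(y|w(g))}\le C|g|^2\sum_te^{-|\eta_t|/2}(1+|\eta_t|)^2\le C.\tag{8}$$

Choose $L=L(\varepsilon)$ so that the terms with $|\eta_t|>L$ contribute at most $\varepsilon/2$ to $G$ in operator norm. Let $g\ne\tilde g$ have length at most $T^{-1/2}$ and lie in the plane of the two leading eigenvectors of $G(\hat w_y)$. With positive constants depending on $\varepsilon$,

$$D(w(g),w(\tilde g))\ge c_\varepsilon\sum_{|\eta_t|\le L}|\langle\zeta_t,g-\tilde g\rangle|\ge c'_\varepsilon\sum_{|\eta_t|\le L}\frac{f(\eta_t)\langle\zeta_t,g-\tilde g\rangle^2}{|g-\tilde g|}\ge c''_\varepsilon T|g-\tilde g|.$$

A square grid in this plane thus provides $N$ points $w(g)$ that satisfy (8) and whose mutual $D$-distances exceed $D_0$. Here $N$ does not depend on $y$ and has order $T/\log^2T$. On $\mathcal G$, the cell $K_y$ contains at most one of these points. By (2),

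$$cN\hat P(y)\le\Pr(K_y\ne\emptyset)+N\Pr(K_y\ne\emptyset,\ \mathcal G^c).$$

Summing over $y$, Part 2 contributes

$$O_\varepsilon\big(T^{d-1}\log^2T\big).\tag{9}$$

**Part 3: $V(\hat w_y)>\delta T$ and $\Lambda(\hat w_y)<\varepsilon$.** If (4) fails at $(\hat w_y,u_y)$, then $\hat w_y\in K_y$ can occur only on $\mathcal G^c$. By (2), all such $y$ together contribute $O(1)$.

For the remaining $y$, we have $\lambda_y(\hat w_y,u_y)\ge(1-o(1))A(\hat w_y)$. Taking $h=T^{-1/4}$ in (5) gives

$$\hat P(y)\le\frac{1+o(1)}{\sqrt{2\pi T}}\cdot\frac{\sqrt{TV(\hat w_y)}}{A(\hat w_y)}\cdot\Pi_y.$$

Every point within $D_0$ of $\Sigma_y$ is at $D$-distance $o(T)$ from $\hat w_y$. So (6) applies, with $\omega_y$ equal to the middle factor and $\Omega=(1+o(1))\Phi$, where

$$\Phi(w)=\frac{\sqrt{TV(w)}}{A(w)}\,\mathbf 1\{V(w)\ge\delta T/2,\ \Lambda(w)\le2\varepsilon\}\le\frac C{\sqrt\delta}.$$

Combining this with (7) and (9), and letting $B$ be a uniformly random $d$-set, we obtain

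$$\frac{S_T(x^T)}{T^{d-1/2}}\le\frac{\mathbf E\,\Phi(w_B)}{d!\,\sqrt{2\pi}}+C\sqrt\delta+o(1).\tag{10}$$

### 4.3. Proof of Theorem 1: The Average over Vertices

Take any sequence of designs as above, with $T\to\infty$. It suffices to prove the upper bound along a subsequence.

**A limit object.** Draw $X_1,X_2,\dots$ independently and uniformly from the design. For an ordered $d$-tuple $I$ of distinct positive integers, let $\gamma^I(x)$ be the coordinate vector of $x$ in the basis $(X_i)_{i\in I}$. We regard it as a point of the compact space $\mathbb R^d\cup\{\infty\}$. We set it to $\infty$ when these vectors are not a basis, which has probability $O(1/T)$.

Put $\gamma_k^I=\gamma^I(X_k)$, and let $\mu^I$ be the empirical law of the $T$ pairs $(x_t,\gamma^I(x_t))$. The array $(X_k,\gamma_k^I,\mu^I)_{k,I}$ takes values in a compact metrizable space. We pass to a subsequence along which it converges in law. By Skorokhod's theorem, we may take the convergence to be almost sure.

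From now on these symbols denote the limit. Write $I\sim I'$ if the matrix $M$ with columns $\gamma_k^I$, $k\in I'$, is finite and invertible. The limit has the following properties.

- **(P1)** Its law is invariant under finite permutations of the indices.
- **(P2)** Given $\mu^I$ and $(X_i)_{i\in I}$, the pairs $(X_k,\gamma_k^I)$ with $k\notin I$ are independent with law $\mu^I$.
- **(P3)** For $\mu^I$-almost every $(x,\gamma)$ with $\gamma\ne\infty$, the vector $x$ is the combination of $(X_i)_{i\in I}$ with coefficients $\gamma$. In particular, $\gamma\ne0$.
- **(P4)** If $I\sim I'$, then $\gamma_k^I=M\gamma_k^{I'}$ for all $k$, and $\mu^I$ is the image of $\mu^{I'}$ under $(x,\gamma)\mapsto(x,M\gamma)$.
- **(P5)** The relation $\sim$ is an equivalence relation on $d$-sets. The $d$-subsets of $\{1,\dots,n\}$ fall into at most $\binom{n-1}{d-1}$ classes.

Indeed, (P1) and (P2) are identities between expectations of continuous functions, and (P3) is a closed condition. Property (P4) holds because matrices with an invertible limit converge uniformly as maps of $\mathbb R^d\cup\{\infty\}$.

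For (P5), note that each $I$ is a basis for all large $T$, since $\gamma_i^I$ is finite for $i\in I$. Now $I\sim I'$ exactly when the approximating change-of-basis matrices and their inverses stay bounded. Otherwise the sum of their norms tends to infinity. So Lemma 2 applies to a set of class representatives.

**Passing to the limit in (10).** Let $I=(1,\dots,d)$ and $\mu=\mu^I$, and put

$$s=\mu\{\gamma\ne\infty\}.$$

Let $\xi\in\mathbb R^d$ have independent coordinates with density $f$, independently of the array. Before the limit, the logit of $x_t$ at the vertex determined by $I$ and $\xi$ is $\langle\gamma^I(x_t),\xi\rangle$. Accordingly, define $\bar V,\bar A,\bar\Lambda$ by the formulas for $V/T,A/T,\Lambda$, with logits $\langle\gamma,\xi\rangle$ and with averages over $t$ replaced by $\mu$-integrals over $\{\gamma\ne\infty\}$.

Then $(V/T,A/T,\Lambda)$, evaluated at $w_B$, converges in law to $(\bar V,\bar A,\bar\Lambda)$. To see this, note that $\langle\gamma,\xi\rangle$ has density at most $C/|\gamma|$, so

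$$\mathbf E_\xi\big[f(\langle\gamma,\xi\rangle)(1+\langle\gamma,\xi\rangle^2)\big]\le C/|\gamma|.$$

A continuous cutoff to $|\gamma|\le2L$, equal to $1$ on $|\gamma|\le L$, therefore changes each quantity by $O(1/L)$ in mean. This holds both before and after the limit. With the cutoff in place, the integrals converge by weak convergence, uniformly in $u$.

The function $\Phi$ is a bounded upper semicontinuous function of these three quantities on the closed set $A\ge cV$. The portmanteau theorem and dominated convergence give, for every $\delta$,

$$\lim_{\varepsilon\to0}\limsup_{T\to\infty}\mathbf E\,\Phi(w_B)\le\mathbf E\Big[\frac{\sqrt{\bar V}}{\bar A};\ s>0,\ \bar\Lambda=0\Big].\tag{11}$$

We bound the right side in three steps.

**Step 1: the finite coordinate vectors lie on an axis.** Let $\mathcal E_j$ be the event that $s>0$ and $\gamma\in\mathbb Re_j\cup\{\infty\}$ holds $\mu$-almost everywhere. By (P3) these events are disjoint. We claim that their union $\mathcal E$ contains $\{s>0,\bar\Lambda=0\}$, up to a null set.

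Suppose that $s>0$ and that $\bar\Lambda=0$ for a set of $\xi$ of positive measure. Take $(x,\gamma)$ and $(x',\gamma')$ in the support of $\mu$, with $\gamma,\gamma'$ finite. For all those $\xi$, the vectors $(x,\langle\gamma,\xi\rangle)$ and $(x',\langle\gamma',\xi\rangle)$ are collinear. Thus $x'=\kappa x$ for some $\kappa$, and $\langle\gamma'-\kappa\gamma,\xi\rangle=0$ on a set of positive measure. Hence $\gamma'=\kappa\gamma$, so all finite $\gamma$ in the support lie on one line through the origin.

By (P2) and (P3), some $k>d$ has $\gamma_k^I$ finite, with a nonzero coordinate $j$. Replacing $j$ by $k$ in $I$ gives a tuple $I'\sim I$. By (P2), $(X_j,\gamma_j^{I'})$ almost surely belongs to the support of $\mu^{I'}$. By (P4), $(X_j,e_j)$ then belongs to the support of $\mu$. So the line is $\mathbb Re_j$, which proves the claim.

**Step 2: the Fisher integral appears.** On $\mathcal E_j$, let $\nu$ be the law of $\|x\|$ under $\mu$ conditioned on $\gamma\ne\infty$. Put $R=\|X_j\|$ and $a=\xi_j/R$. By (P3), almost every pair with finite $\gamma$ has the form $(\kappa X_j,\kappa e_j)$, and its logit is $\pm\|x\|a$. Consequently

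$$\frac{\sqrt{\bar V}}{\bar A}=s^{-1/2}\psi_\nu(a),\qquad \psi_\nu(a):=\frac{\big(\int\ell^2f(\ell a)\,\nu(d\ell)\big)^{1/2}}{\int\ell f(\ell a)\,\nu(d\ell)}.$$

Given the array, $a$ has density $Rf(Ra)$.

We claim that, given $\mathcal E_j$ and $(s,\nu)$, the length $R$ has law $\nu$. On the event $\mathcal F=\mathcal E_j\cap\{\gamma_{d+1}^I\ne\infty\}$, exchanging the indices $j$ and $d+1$ changes the basis by an invertible diagonal matrix. By (P4), this exchange preserves $\mathcal F$, and it preserves $(s,\nu)$ on $\mathcal F$. So by (P1), every measurable $F\ge0$ satisfies

$$\mathbf E\big[F(s,\nu,\|X_j\|);\mathcal F\big]=\mathbf E\big[F(s,\nu,\|X_{d+1}\|);\mathcal F\big].$$

By (P2), this reads

$$\mathbf E\big[sF(s,\nu,R);\mathcal E_j\big]=\mathbf E\Big[s\int F(s,\nu,\ell)\,\nu(d\ell);\ \mathcal E_j\Big],$$

which proves the claim.

The conditional density of $a$ given $\mathcal E_j$ and $(s,\nu)$ is therefore $\int\ell f(\ell a)\,\nu(d\ell)$. This cancels the denominator of $\psi_\nu$, and we obtain

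$$\mathbf E\Big[\frac{\sqrt{\bar V}}{\bar A};\mathcal E\Big]=\mathbf E\big[s^{-1/2}J(\nu);\mathcal E\big]\le J_\rho\,\mathbf E\big[s^{-1/2};\mathcal E\big].\tag{12}$$

**Step 3: the extremal inequality.** Fix $k\ge1$, and let $n=k+d-1$. On $\mathcal E_j$, consider the class of $I$ among the $d$-subsets of $\{1,\dots,n\}$. It consists of $I$ and the sets obtained by replacing $j$ with an index $i>d$ for which $\gamma_i^I\ne\infty$.

By (P2), the size of this class is conditionally distributed as $1+\operatorname{Bin}(k-1,s)$. Its reciprocal has conditional mean $(1-(1-s)^k)/(ks)$.

The reciprocal class sizes, summed over all $\binom nd$ subsets, give the number of classes. So (P1) and (P5) imply

$$\mathbf E\Big[\frac{1-(1-s)^k}s;\mathcal E\Big]\le\frac{kd}{k+d-1}=d(d-1)\int_0^1\big(1-(1-z)^k\big)(1-z)^{d-2}dz.\tag{13}$$

For $z\in[0,1]$, the binomial series gives

$$\sqrt z=\sum_{k\ge1}\alpha_k\big(1-(1-z)^k\big),\qquad \alpha_k=(-1)^{k-1}\binom{1/2}k>0.$$

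Multiplying (13) by $\alpha_k$ and summing over $k$ yields

$$\mathbf E\big[s^{-1/2};\mathcal E\big]\le d(d-1)\int_0^1\sqrt z\,(1-z)^{d-2}dz=\frac{d!\,\Gamma(3/2)}{\Gamma(d+1/2)}.\tag{14}$$

Insert (11), Step 1, (12) and (14) into (10), letting $\varepsilon\to0$ and then $\delta\to0$. We get

$$\limsup_{T\to\infty}\frac{S_T(x^T)}{T^{d-1/2}}\le\frac{J_\rho\,\Gamma(3/2)}{\sqrt{2\pi}\,\Gamma(d+1/2)}=\frac{J_\rho}{\sqrt8\,\Gamma(d+1/2)}.$$

This matches the lower bound and proves Theorem 1. ∎

### 4.4. Proofs of Corollary 3 and Proposition 4

**Corollary 3.** The first class is Theorem 1 with $\rho=1$. Shrinking the covariates maps any design of the second class into the unit sphere of $\ell_\infty$ without changing $S_T$. This gives the upper bound for the second and third classes. The polynomial design of Section 4.1, with all $\ell_t=1$, gives the lower bound for both. ∎

**Proposition 4(i).** Put $L=\log(1/\rho)$ and $F(a)=\int(\ell a)^2f(\ell a)\,\nu(d\ell)$. Then

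$$J(\nu)=2\int_0^\infty\sqrt{F(a)}\,\frac{da}a,\qquad \int_0^\infty F(a)\,\frac{da}a=\int_0^\infty zf(z)\,dz=\log2.$$

Since $F(a)\le\min\{a^2,O((\rho a)^{-2})\}$, the ranges $a\le1$ and $a\ge1/\rho$ contribute at most an absolute constant to $J(\nu)$. The Cauchy–Schwarz inequality on the remaining range gives $J(\nu)\le2\sqrt{L\log2}+O(1)$.

Conversely, take $\nu(d\ell)=d\ell/(L\ell)$ on $[\rho,1]$, and fix $b>1$. For $b\le a\le1/(b\rho)$, we have $F(a)\ge L^{-1}\int_{1/b}^bzf(z)\,dz$. Letting $\rho\to0$ and then $b\to\infty$ gives the matching lower bound. ∎

**Proposition 4(ii).** By (2), $S_T$ is at most the expected number of cells, which is at most $\sum_{k\le d}\binom Tk$. This is the bound of Chardon et al. (2026).

For the converse, take $\ell_t=b^{t-T}$ and let $b\to\infty$. Suppose that the final run of $(y_1,\dots,y_m)$ starts at position $j+1$. The weight $a=y_mb^{T-j-1/2}$ gives this sequence a likelihood tending to $2^{-j}$. There are $2^j$ such sequences for $1\le j<m$, and two for $j=0$. Hence $\liminf_b S_m(\ell^m)\ge m+1$.

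By Vandermonde's identity, (1) now gives the lower bound

$$2\sum_{j=0}^{d-2}\binom{T-1}j+\binom{T+1}d-\binom{T-1}{d-2}=\sum_{k=0}^d\binom Tk.\qquad∎$$

## Appendix A. Proof of Lemma 2

Choose $u$ that is orthogonal to none of the limits, and divide each $x_i^{(m)}$ by $\langle x_i^{(m)},u\rangle$. For large $m$, this multiplies the change-of-basis matrices by bounded diagonal matrices with bounded inverses, so the hypothesis is preserved. All the points now lie in one affine hyperplane. We drop the index $m$, and write $\Delta_B$ for the $(d-1)$-simplex with vertices $x_i$, $i\in B$.

Any $d+1$ of the points, indexed by a set $U$, satisfy an affine dependence $\sum_{i\in U}a_ix_i=0$ with all $a_i\ne0$. The simplices $\Delta_{U\setminus\{i\}}$ with $a_i>0$ triangulate the convex hull of these points, and so do those with $a_i<0$. Therefore

$$\sum_{i\in U}\operatorname{sign}(a_i)\,\mathbf 1_{\Delta_{U\setminus\{i\}}}=0\quad\text{almost everywhere}.$$

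Taking $U=B\cup\{1\}$ for $1\notin B$ shows that every $\mathbf 1_{\Delta_B}$ lies in the span of the $\binom{n-1}{d-1}$ indicators of simplices with vertex $x_1$.

Suppose that $N>\binom{n-1}{d-1}$. Then the indicators of $\Delta_{B_1},\dots,\Delta_{B_N}$, normalized in $L^2$, are linearly dependent. Their Gram matrix is not strictly diagonally dominant, so two of the simplices satisfy

$$\operatorname{vol}(\Delta\cap\Delta')\ge N^{-1}\sqrt{\operatorname{vol}\Delta\cdot\operatorname{vol}\Delta'}.$$

Since the intersection is contained in both simplices, it follows that

$$\operatorname{vol}(\Delta\cap\Delta')\ge N^{-2}\max\{\operatorname{vol}\Delta,\operatorname{vol}\Delta'\}.$$

An affine function $\varphi$ with $|\varphi|\le1$ on a fraction $N^{-2}$ of a simplex is bounded on the whole simplex by a constant $C(d,N)$. Indeed, by affine invariance we may take the standard simplex, where the slab $\{|\varphi|\le1\}$ has volume $O(1/|\nabla\varphi|)$.

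Apply this to the barycentric coordinates of $\Delta'$ on $\Delta$, and to those of $\Delta$ on $\Delta'$. Their values at the vertices are the entries of the change-of-basis matrix and of its inverse. Thus, for every large $m$, some pair of the sets has both matrices bounded independently of $m$. This contradicts the hypothesis. ∎

## Appendix B. The Random Arrangement

### B.1. Proof of Lemma 5

Fix $d$-sets $B,B'$ and condition on $\xi_t$ for $t\in B\cup B'$. The other hyperplanes strictly separate $w_B$ from $w_{B'}$ independently, with probabilities $|p(\langle x_t,w_B\rangle)-p(\langle x_t,w_{B'}\rangle)|$. The probability that none does is at most $\exp(2d-D(w_B,w_{B'}))$.

Put $D_1=2d+3d\log T$. By a union bound over $B$ and $B'$, with probability at least $1-T^{-d}$, any two vertices of a common cell are within distance $D_1$.

Two points of a closed bounded cell lie in the convex hull of at most $2d+2$ of its vertices. Since $p$ is monotone, the $t$-th term of their distance is at most the largest $t$-th term among pairs of those vertices. This proves (3) with $D_0=(2d+2)^2D_1$.

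For (4), fix $B$ and $u$, and condition on $\xi_t$ for $t\in B$. For $t\notin B$, put $\eta_t=\langle x_t,w_B\rangle$ and $Y_t=\operatorname{sign}(\eta_t-\xi_t)$. The variables

$$\big(Y_t\langle x_t,u\rangle\big)_+\,q(Y_t\eta_t)$$

are independent, lie in $[0,1]$, and have means $f(\eta_t)|\langle x_t,u\rangle|$. By Hoeffding's inequality, their sum falls more than $T^{2/3}$ below its mean with probability at most $\exp(-2T^{1/3})$. Take a union bound over all $B$ and over a $1/T$-net of the dual unit ball with $O(T^d)$ points.

Every cell $K_y$ with vertex $w_B$ has $y_t=Y_t$ for $t\notin B$. Restoring the $d$ omitted terms and passing from the net to an arbitrary $u$ costs $O(1)$. By (3), moving from $w_B$ to any point of the closed cell costs at most $2D_0$. This proves (4) for large $T$. ∎

### B.2. Proof of Lemma 6

We use the zone theorem of Edelsbrunner et al. (1993): *in an arrangement of $n$ hyperplanes in $\mathbb R^d$, the cells meeting one further hyperplane have $O(n^{d-1})$ faces in total.* Every unbounded cell meets the boundary of a sufficiently large cube. Hence the unbounded cells have $O(n^{d-1})$ vertices in total.

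We may assume $k\le T$. Retain each hyperplane independently with probability $1/k$. Fix $B$, condition on $\xi_t$ for $t\in B$, and put $\eta_t=\langle x_t,w_B\rangle$. For $t\notin B$, the probability that $H_t$ is retained and meets the ray $\{\theta w_B:\theta\ge1\}$ is at most

$$\frac{q(|\eta_t|)}k\le\min\Big\{\frac12,\ \frac{2f(\eta_t)}k\Big\}.$$

If $V(w_B)\le k$, then $\sum_tf(\eta_t)\le k/\rho^2$. Since $1-z\ge e^{-2z}$ on $[0,\frac12]$, the probability that none of these events occurs is at least $e^{-4/\rho^2}$.

The hyperplanes indexed by $B$ meet the ray only at $w_B$, because $\xi_t\ne0$ almost surely. They are all retained with probability $k^{-d}$. When they are, and no other retained hyperplane meets the ray, $w_B$ is a vertex of an unbounded cell of the retained arrangement.

The number $n$ of retained hyperplanes is binomial with mean $T/k\ge1$. Therefore

$$k^{-d}e^{-4/\rho^2}\,\mathbf E\,\#\{B:V(w_B)\le k\}\le C\,\mathbf E\,n^{d-1}\le C(T/k)^{d-1},$$

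which proves the lemma. ∎
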